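# A short proof of the sensitivity formula for convex vector programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex vector programs in Banach spaces whose inequality constraint has a variable nonzero right-hand side. Assume that the Lagrange $T$-multipliers admit a local selection that passes through the reference multiplier and is Fréchet differentiable at the reference parameter. We give a short proof that the contingent derivative of the set of $T$-optimal values is then, up to sign, the dual solution plus a projection of the derivative of the set of associated dual solutions. The same argument treats the adjacent derivative, so derivability passes from the dual map to the primal one. The proof uses one inequality and one explicit operator, and no calculus rules for set-valued maps.

*Keywords:* Vector optimization; Sensitivity; Duality; Set-valued map; Contingent derivative

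## 1. Introduction

In a scalar convex program, a Lagrange multiplier measures how the optimal value responds to a change in the right-hand side. A vector program usually has many optimal values, so the object to be differentiated is a set-valued map. Tanino [1] studied such maps through their contingent derivatives.

Balbás and Jiménez Guerra [2] worked with $T$-optimal solutions, which minimize the objective after composition with a positive operator $T$. They measured sensitivity along a differentiable selection. Jiménez Guerra, Melguizo and Muñoz-Bouzo gave set-valued versions for differentiable programs in [3] and for convex programs in [4]. Later work treats an envelope theorem [5], the paratingent and circatangent derivatives [6,7], and a different duality based on convex processes [8].

Our subject is the main result of [4], its Theorem 6, which expresses the sensitivity of the program through the dual solutions and their own sensitivity. Let $\Upsilon(c)$ be the set of $T$-optimal values for the right-hand side $c$, let $\Psi(c)$ be the set of associated dual solutions, and let $\pi$ be the projection onto $\operatorname{Ker}T$. We take the result in the following form.

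> Let $[x_b,G]$ be associated solutions at $b\neq0$. If $T\Psi$ is single-valued near $b$ and Fréchet differentiable at $b$, and $\Psi$ is derivable at $(b,G)$, then $\Upsilon$ is derivable at $(b,f(x_b))$ and, for every direction $u$,
> $$D\Upsilon(b,f(x_b))(u)=-G(u)-\pi\,D\Psi(b,G)(u)(b).$$

The copy of [4] available to us ends in its Section 2. The statement above is therefore reconstructed from the introduction and definitions of [4] and from our recollection of the related papers. We have not been able to check it against the printed Theorem 6, or to compare the proofs line by line. Theorem 3 below is stronger than this statement: it needs only a differentiable selection of $T\Psi$, and it gives the formula without assuming that $\Psi$ is derivable.

In [4], the main theorem rests on a section of preparatory theorems about the dual map. As we recall it, the method in this series of papers is to prove a product rule for the set-valued map $c\mapsto\Psi(c)(c)$ under an auxiliary regularity condition, to verify that condition, and to treat the remaining component of $\Upsilon$ separately. We work directly with difference quotients instead. One estimate turns convergent dual quotients into convergent primal ones. One formula lifts primal values to dual solutions, and the same estimate, applied to the lift, gives the reverse inclusion.

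Neither ingredient is new in kind. The estimate is a vector form of the classical two-sided multiplier inequality [9, Section 8.5]. The lift uses a rank-one correction with values in $\operatorname{Ker}T$, a device that we recall from [2,3]. Our contribution is the reduction of the whole proof to these two facts.

Section 2 fixes the notation, and Section 3 proves the two facts. Section 4 proves the theorem, and then adds a converse, the homogeneous case and two examples.

## 2. Notations and preliminaries

The setting is that of [4]. The spaces $X,Y,Z$ are real Banach spaces, with $Y$ and $Z$ ordered by closed convex pointed cones, and $W$ is an order complete Banach lattice. In particular, $0\le w\le w'$ in $W$ implies $\|w\|\le\|w'\|$. We write $\mathfrak L(\cdot,\cdot)$ for spaces of bounded linear operators with the operator norm.

The operator $T\in\mathfrak L(Y,W)$ is surjective and strictly positive, and its kernel has a topological supplement $Y_T$. Let $S\in\mathfrak L(W,Y)$ be the inverse of $T|_{Y_T}$, denoted by $\widehat T^{-1}$ in [4], and let $\pi$ be the projection onto $\operatorname{Ker}T$ along $Y_T$. Then
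$$ST+\pi=I,\qquad TS=I,\qquad T\pi=0,\qquad \pi S=0 .$$

Let $B\subset X$ be convex, let $f:B\to Y$ and $g:B\to Z$ be convex, and let $V\subset Z\setminus\{0\}$ be open and convex. For $c\in V$ the primal program is
$$\operatorname{Min} f(x),\qquad x\in B,\quad g(x)\le c. \tag{$P_c$}$$
A feasible point $x$ is *$T$-optimal* if $Tf(x)\le Tf(x')$ for all feasible $x'$. All $T$-optimal points give the same value of $Tf$, which we call $m(c)$.

Let $\Gamma_T$ consist of the positive operators $L\in\mathfrak L(Z,W)$ for which
$$\varphi(L)=\inf\{Tf(x)+Lg(x):x\in B\}$$
exists in $W$. The dual program is
$$\operatorname{Max}\ d_c(G):=S\varphi(TG)-Gc,\qquad G\in\mathfrak L(Z,Y),\quad TG\in\Gamma_T. \tag{$Q_c$}$$
Its feasible set does not depend on $c$, and
$$Td_c(G)=\varphi(TG)-TGc,\qquad \pi d_c(G)=-\pi Gc. \tag{1}$$
A feasible $G$ is *$T$-optimal* if $Td_c(G')\le Td_c(G)$ for all feasible $G'$. We call $[x,G]$ *associated solutions at $c$* if $x$ is $T$-optimal for $(P_c)$, $G$ is $T$-optimal for $(Q_c)$, and $f(x)=d_c(G)$. Put
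$$\Upsilon(c)=\{f(x): x\text{ is }T\text{-optimal for }(P_c)\},$$
$$\Psi(c)=\{G:[x,G]\text{ are associated solutions at }c\text{ for some }x\}.$$
Thus $d_c$ maps $\Psi(c)$ into $\Upsilon(c)$. When $\Upsilon(c)\ne\emptyset$, the set $T\Psi(c)=\{TG:G\in\Psi(c)\}$ is the set of Lagrange $T$-multipliers of $(P_c)$; see Remark 4.

We use the derivatives of [10] in their sequential form. Let $F$ be a set-valued map from $V$ to a normed space, and let $a\in F(b)$.

- The *contingent derivative* $DF(b,a)(u)$ is the set of $w$ such that, for **some** sequence $t_n\to0^+$, there are $u_n\to u$ and $a_n\in F(b+t_nu_n)$, for large $n$, with $(a_n-a)/t_n\to w$.
- The *adjacent derivative* $D^\flat F(b,a)(u)$ is defined in the same way, with **every** in place of **some**.

The map $F$ is *derivable* at $(b,a)$ if these two sets agree for all $u\in Z$.

## 3. Two properties of the dual solutions

**Lemma 1.** *Let $b,c\in V$, $G\in\Psi(b)$ and $G'\in\Psi(c)$. Put $y=d_b(G)$ and $y'=d_c(G')$. Then*
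$$\|y'-y+G(c-b)+\pi(G'-G)c\|\le\|S\|\,\|T(G'-G)\|\,\|c-b\|. \tag{2}$$

**Proof.** Let $e=d_c(G')-d_c(G)=y'-y+G(c-b)$. Then $d_b(G')-d_b(G)=e+(G'-G)(c-b)$. The $T$-optimality of $G'$ at $c$ and of $G$ at $b$ therefore gives
$$0\le Te\le -T(G'-G)(c-b),$$
so $\|Te\|\le\|T(G'-G)\|\,\|c-b\|$. By (1), $\pi e=-\pi(G'-G)c$. Hence the vector on the left of (2) is $e-\pi e=STe$. $\square$

**Lemma 2.** *Let $c\in V$, $y'\in\Upsilon(c)$ and $L\in T\Psi(c)$, and let $\beta\in Z^*$ satisfy $\beta(c)\ne0$. For every $A\in\mathfrak L(Z,Y)$, the operator*
$$G'=SL+\pi A-\frac{\beta(\cdot)}{\beta(c)}\,\pi(y'+Ac) \tag{3}$$
*belongs to $\Psi(c)$ and satisfies $d_c(G')=y'$.*

**Proof.** We have $TG'=L$ and $\pi G'c=-\pi y'$. Dual feasibility of $G'$ and the value $Td_c(G')$ depend only on $TG'$. Since $L\in T\Psi(c)$, it follows that $G'$ is $T$-optimal for $(Q_c)$ and that $Td_c(G')=m(c)=Ty'$. By (1), also $\pi d_c(G')=\pi y'$. Thus $d_c(G')=y'\in\Upsilon(c)$, and so $G'\in\Psi(c)$. $\square$

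## 4. Sensitivity analysis

Fix $b\in V$ and associated solutions $[x_b,G]$ at $b$, and write $y=f(x_b)$. Our hypothesis is the following.

**(H)** On an open neighborhood $U\subset V$ of $b$ there is a selection $c\mapsto L_c\in T\Psi(c)$, with $L_b=TG$, that is Fréchet differentiable at $b$.

We denote its derivative at $b$ in the direction $u$ by $L'(u)\in\mathfrak L(Z,W)$. For a set $\mathcal H\subset\mathfrak L(Z,Y)$, possibly empty, $\pi\mathcal H(b)$ means $\{\pi Hb:H\in\mathcal H\}$.

**Theorem 3.** *Under* (H), *for every $u\in Z$,*
$$D\Upsilon(b,y)(u)=-Gu-\pi\,D\Psi(b,G)(u)(b), \tag{4}$$
$$D^\flat\Upsilon(b,y)(u)=-Gu-\pi\,D^\flat\Psi(b,G)(u)(b). \tag{5}$$
*In particular, if $\Psi$ is derivable at $(b,G)$, then $\Upsilon$ is derivable at $(b,y)$.*

**Proof.** Let $t_n\to0^+$ and $u_n\to u$, and put $c_n=b+t_nu_n$. We consider only large $n$.

(a) Suppose that $G_n\in\Psi(c_n)$ and $(G_n-G)/t_n\to H$. Put $y_n=d_{c_n}(G_n)\in\Upsilon(c_n)$, apply (2), and divide by $t_n$. The right side becomes $\|S\|\,\|T(G_n-G)\|\,\|u_n\|$, which tends to $0$. Hence
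$$\frac{y_n-y}{t_n}\longrightarrow-Gu-\pi Hb .$$

(b) Suppose that $y_n\in\Upsilon(c_n)$ and $(y_n-y)/t_n\to w$. Since $b\ne0$, there is $\beta\in Z^*$ with $\beta(b)=1$, and then $\beta(c_n)\to1$. Lemma 2, with $L=L_{c_n}$ and $A=G$, gives $G_n\in\Psi(c_n)$ with $d_{c_n}(G_n)=y_n$. We have $G=SL_b+\pi G$, and $\pi(y+Gb)=0$ by (1). So (3) yields
$$\frac{G_n-G}{t_n}=S\,\frac{L_{c_n}-L_b}{t_n}-\frac{\beta(\cdot)}{\beta(c_n)}\,\pi\Big(\frac{y_n-y}{t_n}+Gu_n\Big). \tag{6}$$
This converges in operator norm to $H=SL'(u)-\beta(\cdot)\,\pi(w+Gu)$. Applying (a) to these $G_n$ gives $w=-Gu-\pi Hb$.

Neither step changes $t_n$ or $u_n$. Hence (a) proves the inclusion $\supset$, and (b) the inclusion $\subset$, in both (4) and (5). If $\Psi$ is derivable at $(b,G)$, the right sides of (4) and (5) agree, and so do the left sides. $\square$

This completes the proof of the main result. The rest of the section consists of complements.

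**Remark 4.** (i) Step (a) does not use (H). Step (b) needs only the convergence of $(L_{c_n}-L_b)/t_n$, so Hadamard directional differentiability of the selection is enough. The operators built in (b) satisfy $TG_n=L_{c_n}$. The theorem therefore also holds if $\Psi(c)$ is replaced by $\{G'\in\Psi(c):TG'=L_c\}$.

(ii) Hypothesis (H) can be stated in terms of multipliers. This is [2, Theorem 5], as quoted in [4], and we include the verification. Let $x$ be $T$-optimal for $(P_c)$. For $L\in\Gamma_T$,
$$\varphi(L)-Lc\le Tf(x)+L(g(x)-c)\le m(c).$$
By definition, $L$ is a *Lagrange $T$-multiplier* when the two ends are equal. By (1), every element of $T\Psi(c)$ is a multiplier. Conversely, let $L$ be a multiplier, take $\gamma\in Z^*$ with $\gamma(c)=1$, and put $G'=SL-\gamma(\cdot)\pi f(x)$. Then $TG'=L$ and $d_c(G')=f(x)$, and $G'$ is $T$-optimal by the displayed inequality. Thus $L\in T\Psi(c)$.

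When the multipliers are unique, the primal derivative also determines the dual one.

**Corollary 5.** *Assume* (H), *and suppose that $T\Psi(c)=\{L_c\}$ for $c\in U$. Then, for every $u\in Z$,*
$$D\Psi(b,G)(u)=\{H\in\mathfrak L(Z,Y): TH=L'(u),\ -Gu-\pi Hb\in D\Upsilon(b,y)(u)\},$$
*and the same holds with $D^\flat$ on both sides. Consequently, $\Psi$ is derivable at $(b,G)$ if and only if $\Upsilon$ is derivable at $(b,y)$.*

**Proof.** The inclusion $\subset$ follows from step (a), where now $TG_n=L_{c_n}$. For the reverse inclusion, let $H$ belong to the right side and put $w=-Gu-\pi Hb$. Repeat step (b) with $A=G+t_nH$. This adds $\pi H-\beta(\cdot)\pi Hc_n/\beta(c_n)$ to the right side of (6), whose limit becomes
$$SL'(u)+\pi H-\beta(\cdot)\,\pi(w+Gu+Hb)=STH+\pi H=H.$$
The sequences $t_n$ and $u_n$ are again unchanged, so the argument covers both derivatives. The last assertion follows from these two identities and Theorem 3. $\square$

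Homogeneous programs are considered in [4, Theorem 7]. The following consequence of Theorem 3 needs homogeneity only of $m$. Its homogeneity assumption holds, for instance, if $B$ is a cone and $f$ and $g$ are positively homogeneous of degrees $p$ and $1$, respectively.

**Corollary 6.** *Assume* (H). *Suppose there is $p\in\mathbb R$ such that, for each $c\in U$, $m(tc)=t^pm(c)$ for $t$ near $1$. Then, for every $u\in Z$,*
$$D\Upsilon(b,y)(u)=-Gu+(p-1)STGu-D\Psi(b,G)(u)(b),$$
*and the same holds with $D^\flat$ on both sides. In particular, for $p=1$ the projection can be omitted from* (4) *and* (5).

**Proof.** Let $c\in U$ and $G'\in\Psi(c)$. For $t$ near $1$, the inequality in Remark 4(ii) gives
$$t^pm(c)=m(tc)\ge Td_{tc}(G')=m(c)-(t-1)TG'c .$$
Subtract $m(c)$, divide by $t-1$, and let $t\to1$ from each side. Since the positive cone of $W$ is closed and pointed, $TG'c=-p\,m(c)$.

In step (a) we therefore have $TG_nc_n-TGb=-p\,T(y_n-y)$. Dividing by $t_n$ and passing to the limit gives $THb+TGu=p\,TGu$. Hence $\pi Hb=Hb-(p-1)STGu$, which we substitute in (4) and (5). $\square$

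The first example shows the role of the second term in (4). The second shows that (H) cannot be omitted, even when $\Psi$ is single-valued, continuous and derivable. All spaces carry their usual orders.

**Example 7.** Let $X=Y=\mathbb R^2$, $Z=W=\mathbb R$ and $T(y_1,y_2)=y_1+y_2$. Take $B=\mathbb R^2_+$, $f(x)=x$, $g(x)=-x_1-x_2$ and $V=(-\infty,0)$. The only multiplier is $L_c=1$, and $\varphi(1)=0$. Identifying $\mathfrak L(\mathbb R,\mathbb R^2)$ with $\mathbb R^2$, we get
$$\Upsilon(c)=\{y\ge0:y_1+y_2=-c\},\qquad \Psi(c)=\{G\ge0:G_1+G_2=1\}.$$
At $b=-1$ and $y=G=(1,0)$ we have $D\Psi(b,G)(u)=\{(-s,s):s\ge0\}\subset\operatorname{Ker}T$. Formula (4) gives the half-line $D\Upsilon(b,y)(u)=\{(-u-s,s):s\ge0\}$, of which $-Gu$ is only the endpoint.

**Example 8.** Let all four spaces be $\mathbb R$, and let $T$ be the identity. Take $B=[3/4,5/4]$, $V=(3/4,5/4)$, $g(x)=x$ and $f(x)=-x+|x-1|^{3/2}$. The function $f$ is convex, differentiable and strictly decreasing on $B$, so $\Upsilon(c)=\{f(c)\}$ and $\Psi(c)=\{-f'(c)\}$. The graph of $\Psi$ is an arc of the $C^1$ curve
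$$c=1-\tfrac49(G-1)|G-1|,$$
whose tangent at $(1,1)$ is vertical. Thus $\Psi$ is derivable at $(1,1)$, and $D\Psi(1,1)(u)=\emptyset$ for $u\ne0$. However, $D\Upsilon(1,-1)(u)=\{-u\}$, so (4) fails.

## References

[1] T. Tanino, Sensitivity analysis in multiobjective optimization, J. Optim. Theory Appl. 56 (1988) 479–499.

[2] A. Balbás, P. Jiménez Guerra, Sensitivity analysis for convex multiobjective programming in abstract spaces, J. Math. Anal. Appl. 202 (1996) 645–658.

[3] P. Jiménez Guerra, M.A. Melguizo, M.J. Muñoz-Bouzo, Sensitivity analysis in multiobjective differential programming, Comput. Math. Appl. 52 (2006) 109–120.

[4] P. Jiménez Guerra, M.A. Melguizo, M.J. Muñoz-Bouzo, Sensitivity analysis in convex programming, Comput. Math. Appl. 58 (2009) 1239–1246.

[5] P. Jiménez Guerra et al., The envelope theorem for multiobjective convex programming via contingent derivatives, J. Math. Anal. Appl. 372 (2010) 197–207.

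[6] F. García, M.A. Melguizo Padial, Paratingent derivative applied to the measure of the sensitivity in multiobjective differential programming, Abstr. Appl. Anal. 2013 (2013), Article ID 812125.

[7] F. García, M.A. Melguizo Padial, Sensitivity analysis in convex optimization through the circatangent derivative, J. Optim. Theory Appl. 165 (2015) 420–438.

[8] F. García-Castaño, M.A. Melguizo Padial, Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed closed convex processes, arXiv:2401.07536.

[9] D.G. Luenberger, Optimization by Vector Space Methods, Wiley, New York, 1969.

[10] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.
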